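\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dtv}{d_{\mathrm{tv}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\title{Learning Multivariate Powers of Poisson Binomial Distributions\\
from Polynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fotakis, Kontonis, Krysta and Spirakis introduced the powers of a Poisson
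Binomial Distribution (PBD) in order to learn coverage valuations generated by
identically distributed random sets. We treat random subsets of an $n$-element
ground set that come in $d$ types, with independent memberships and arbitrary
unknown probabilities. If $k_j$ sets of type $j$ are drawn, the number of
uncovered elements is a PBD $P_k$, which we call the $k$th \emph{power}.

We show that all $(m+1)^d$ powers with $k\in\{0,\ldots,m\}^d$ can be learned
simultaneously, within total variation distance $\eps$, from
$\poly(n,d,\log m)/\eps^2$ samples. The samples are drawn adaptively from powers
with coordinates at most $4nm$. No separation of the parameters is assumed, and
the dependence on $\eps$ is optimal. The training time is polynomial in the number
of powers, hence exponential in $d$. An on-line variant, which may sample between
requests, answers each request in polynomial time and draws
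$\poly(n,d,\log m,1/\eps)$ samples in total.

Access to powers is what makes a polynomial bound possible. Consider learning only
the $2^d$ values of the valuation, for constant $\eps\le1/4$ and
$\log^3n\le d\le n$. If no query may repeat a type, the query complexity is
$d^{\Theta(\log n)}$. If a query may use each type twice, it is polynomial.

The algorithms rest on a stable multivariate counterpart of Newton's identities.
For $n$ points in $[0,1]^d$, polynomially many adaptively chosen power sums
determine all power sums with exponents at most $m$, and noise is amplified only
by a factor $\poly(n,d,\log m)$.
\end{abstract}

\section{Introduction}

\subsection{Our Model and the Multivariate PBD Powers Problem}

A Poisson Binomial Distribution (PBD) of order $n$ is the law of the number of
successes in $n$ independent trials. The success probabilities are its
\emph{parameters}. Let $p\in[0,1]^{n\times d}$ be an unknown matrix. For a vector
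$k$ of $d$ nonnegative integers put
\[
 p_i^k=\prod_{j=1}^d p_{ij}^{k_j},\qquad \mu(k)=\sum_{i=1}^n p_i^k,
\]
where $0^0=1$. The \emph{$k$th power} $P_k$ is the PBD with parameters
$p_1^k,\ldots,p_n^k$. Its mean is $\mu(k)$.

A learning algorithm knows $n$ and $d$. In a \emph{query} it names a vector $k$,
possibly depending on earlier answers, and receives a fresh sample from $P_k$. It
\emph{learns} a range of powers if, with probability at least $1-\delta$, its
output specifies distributions $Q_k$ with $\dtv(P_k,Q_k)\le\eps$ for \emph{every}
$k$ in the range. For $d=1$ this is the PBD powers problem of Fotakis, Kontonis,
Krysta and Spirakis~\cite{FKKS}. As in their work, the main resource is the number
of queries. The range $\{0,\ldots,m\}^d$ has exponentially many powers, but they
share only $nd$ parameters. We ask whether polynomially many samples are enough.

\subsection{Motivation}

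\subsubsection*{Random Coverage Valuations}
Let $A_1,\ldots,A_d$ be random subsets of $[n]$, where $i$ is missing from $A_j$
with probability $p_{ij}$, independently over all pairs $(i,j)$. They define the
random coverage valuation $v(S)=|\bigcup_{j\in S}A_j|$. If $x$ is the indicator
vector of $S$, then $n-v(S)$ has law $P_x$. Learning the laws of all values of $v$
is the application that motivates~\cite{FKKS}. There the sets are identically
distributed, so only $|S|$ matters. We remove this assumption.

A general power $P_k$ corresponds to using $k_j$ independent copies of $A_j$.
Such repetitions arise in budget allocation~\cite{AGT,SKIK}, where $k_j$
advertisements are placed in channel $j$ and each may reach any customer. In that
language, we observe only how many customers a campaign reaches, and we wish to
predict the law of this number for every campaign.

\subsubsection*{Newton's identities}
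By Newton's identities, the first $n$ power sums of $n$ numbers determine the
numbers, and hence all further power sums. The passage through the numbers is
unstable: \cite{DKSb,FKKS} prove exponential sample lower bounds for recovering the
parameters of a PBD. The means $\mu(k)$ are the power sums of $n$ points in
$[0,1]^d$. One may hope to pass from a few noisy power sums to all the others
without locating the points. We show that this can be done with polynomial loss
in every dimension.

\subsection{Our Results}

We start with a lower bound. The natural way to learn a valuation is to sample its
own values, that is, to query only vectors in $\{0,1\}^d$. This requires
superpolynomially many samples.

\begin{theorem}\label{th:lower}
Let $n$ be sufficiently large, $d\ge\log^3n$, $\eps\le1/4$ and $\delta\le1/3$. An
adaptive algorithm that learns the range $\{0,1\}^d$ using queries in $\{0,1\}^d$
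needs $\min\{n,d\}^{\Omega(\log n)}$ samples in the worst case.
\end{theorem}

Our main result is that powers remove this barrier, for every matrix $p$ and for
exponentially larger ranges. In all upper bounds $\eps,\delta\in(0,1/2)$.

\begin{theorem}\label{th:main}
There are an absolute constant $C$ and an adaptive algorithm that, for all
$n,d,m\ge1$ and $p\in[0,1]^{n\times d}$, learns the range $\{0,\ldots,m\}^d$ from
at most
\[
 \bigl(2nd\log(2m)\bigr)^{C}\cdot\frac{\log(1/\delta)}{\eps^2}
\]
samples. Its queries lie in $\{0,\ldots,4nm\}^d$. Its running time is polynomial
in this bound and in the number $(m+1)^d$ of powers. Its output consists of
$\poly(n,d,\log m)$ numbers, from which any $Q_k$ is computed in time
$\poly(n,d,\log m,\log(1/\eps))$.
\end{theorem}

The factor $\log(1/\delta)/\eps^2$ is necessary already for one Bernoulli trial.
A polynomial dependence on $n$ and $d$ is also necessary. For $0/1$ matrices the
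task is to reconstruct a coverage function, and the counting argument
of~\cite{CH} gives $\Omega(nd/\log n)$ queries when $d\ge2\log n$. Adaptivity is
necessary as well (Remark~\ref{rem:adaptive}). Our exponent $C$ is large, and we
do not optimise it.

The long running time comes from searching the range for informative queries. If
the powers are requested one at a time, no search is needed.

\begin{theorem}\label{th:online}
There is an on-line algorithm that receives any sequence of requests
$k\in\{0,\ldots,m\}^d$ and may make queries in $\{0,\ldots,4nm\}^d$ before each
answer. With probability at least $1-\delta$, all its answers satisfy
$\dtv(P_k,Q_k)\le\eps$. Both the time per request and the number of samples over
the entire sequence are $\poly(n,d,\log m,1/\eps,\log(1/\delta))$.
\end{theorem}

We next determine how much repetition is needed to learn the valuation itself at
constant accuracy.

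\begin{theorem}\label{th:few}
Let $n,d\ge2$. The range $\{0,1\}^d$ can be learned
\begin{enumerate}
\item[(a)] from $n^{O(\log(1/\eps))}\,d^{O(1)}\log(1/\delta)$ samples, using
queries in $\{0,1,2\}^d$;
\item[(b)] from $n^{O(\log(1/\eps))}\,d^{O(\log(nd/\eps))}\log(1/\delta)$ samples,
using queries in $\{0,1\}^d$.
\end{enumerate}
\end{theorem}

Thus, for constant $\eps\le1/4$, $\delta=1/3$ and $\log^3n\le d\le n$, the query
complexity is $d^{\Theta(\log n)}$ with first powers and polynomial with second
powers.

All our algorithms share one procedure, which also gives the promised version of
Newton's identities.

\begin{theorem}\label{th:newton}
Let $T=d\lceil\log(m+1)\rceil$ and $\alpha\in(0,1)$. Suppose that an oracle returns
$\mu(k)$, for $k\in\{0,\ldots,4m\}^d$, with adversarial error at most
$c\alpha/(n^3T^4)$, where $c>0$ is a small absolute constant. After
$O(n^2T^2\log(2nT/\alpha))$ adaptive calls, a deterministic algorithm can estimate
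every $\mu(k)$, $k\in\{0,\ldots,m\}^d$, within $\alpha$.
\end{theorem}

Two questions remain open. We do not know whether the training in
Theorem~\ref{th:main} can be done in time polynomial in $d$. We also do not know
whether second powers suffice with a fixed polynomial in $n$, $d$ and $1/\eps$.

\subsection{Related Work}

One PBD can be learned from a number of samples independent of $n$~\cite{DDS}, and
the optimal number is $\Theta(\sqrt{\log(1/\eps)}/\eps^2)$~\cite{DKSa}. Applying
this to each power costs at least $(m+1)^d$ samples. For $d=1$, \cite{FKKS} learn
all powers of a Binomial from $O(1/\eps^2)$ samples (for parameters not too close
to $0$ or $1$), treat a class of separated PBDs, and estimate general parameters
from exponentially many samples.

Chakrabarty and Huang~\cite{CH} reconstruct a deterministic coverage function
from $O(nd)$ exact values. Their argument uses that only $n$ membership patterns
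occur, whereas in our model all $2^d$ patterns may have positive probability.
Feldman and Kothari~\cite{FK} learn coverage functions under the uniform
distribution on sets, which gives no guarantee for a prescribed set.

The function $\mu$ has rank at most $n$. Low-rank functions can be learned from
exact value queries together with equivalence queries~\cite{BBBKV}. The closest
noise-tolerant results are those of Liu and Moitra~\cite{LM} and of Golowich, Liu
and Shetty~\cite{GLS} on low-rank sequence models. Their error is averaged over
sequences drawn from the model. Low rank alone cannot give a guarantee at every
point, since the indicator of a single point of the cube has rank one. We use
positivity in place of equivalence queries. In exact arithmetic this is the
principle behind flat extension theorems for moment matrices~\cite{CF,LaM}.

Several tools are borrowed. The idea of projecting on a convex set at each step,
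so that errors do not multiply, is from~\cite{LM}. Determinant potentials are
standard for linear bandits~\cite{DHK}, and predictors that either answer
correctly or abstain are studied in~\cite{LLW}. Barycentric spanners are
from~\cite{AK}; see~\cite{LSW} for the use of small designs with approximately
linear models. Lemma~\ref{l:law} is a variant of the moment and Fourier arguments
of~\cite{DP,DKSb}. Finally, a parity hidden in $\log n$ coordinates gives
statistical query lower bounds for mixtures of subcubes~\cite{CM}. In our model the
variance of a sample exposes those coordinates, so Theorem~\ref{th:lower} needs a
different construction.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, and $\log$ has base $2$. For a binary string $x$,
the string $x_{\le t}$ keeps the first $t$ bits and has zeros elsewhere, and
$x_{>t}=x-x_{\le t}$. The $t$th unit vector is $e_t$. The $l$th \emph{power sum}
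$s_l$ of a PBD is the sum of the $l$th powers of its parameters. For $P_k$ it
equals $\mu(lk)$. Running times count arithmetic operations and evaluations of
elementary functions. If a real vector is within $\ell_1$ distance $\eps<1$ of a
distribution $P$, then its normalised positive part is within total variation
distance $\eps$ of $P$. It therefore suffices to produce $\ell_1$ approximations.

\section{Lower Bound for Learning without Repetition}

\subsection{Preliminaries}

We construct a reference matrix and, for every small set $U\subseteq[d]$, an
alternative matrix. On a query that does not contain $U$, the two give exactly the
same multiset of parameters.

The entries of these matrices are powers of $1/2$, and we record their exponents
with a formal variable $z$. For an integer vector $u$, let
$Z_u(x)=z^{\langle u,x\rangle}$, viewed as a function of a $0/1$ vector $x$. The
product $\prod_{j\in U}(1-z^{2x_j})$ vanishes unless $x$ contains $U$, and it is a
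signed sum of functions $Z_u$. We would like to add the rows that have a plus sign
and delete those that have a minus sign. The deleted rows must be present in the
reference matrix, which does not depend on $U$. We therefore rewrite the product
so that minus signs occur only at vectors with at most three nonzero entries.

For an integer tuple $v$, let $\Pi(v)=\prod_j(z^{v_j}-1)$. Signs are changed by the
identity
\begin{equation}\label{eq:flip}
 \Pi(-1,-1,2)=\Delta,\qquad \Pi(1,1,-2)=-\Delta,\qquad
 \text{where }\Delta=z^{-2}(z-1)^2(z^2-1).
\end{equation}
Call an integer vector \emph{admissible} if its negative entries sum to at least
$-2$ and at most one entry exceeds $2$. For $H\ge2$, let $\cA_r(H)$ be the set of
admissible $u\in\Z^s$ with all entries at most $H$, with $u_1=\cdots=u_r=2$, and
with at most three other nonzero entries. Terms of sums are counted with
multiplicity.

\begin{lemma}\label{l:step}
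Let $r\ge1$, $u\in\cA_r(H)$ and $\sigma\in\{-1,1\}$. Then $\sigma Z_u$ is a sum of
at most $8$ terms $+Z_w$, with $w$ admissible and with entries at most $H+4$, and
at most $135$ terms $\pm Z_w$ with $w\in\cA_{r-1}(H+4)$.
\end{lemma}

\begin{proof}
Let $J=\{j\ge r:u_j\ne0\}$. If $|J|\le3$, then $u\in\cA_{r-1}(H)$ and we are done.
So let $|J|=4$. For any $w$ that equals $2$ on $[r-1]$ and vanishes outside
$[r-1]\cup J$, put
\[
 Y_w(x)=z^{2(x_1+\cdots+x_{r-1})}\prod_{j\in J}(z^{w_jx_j}-1)
       =z^{2(x_1+\cdots+x_{r-1})}\,\Pi(w_J)\prod_{j\in J}x_j .
\]
The second equality uses $x_j\in\{0,1\}$. Expanding the first product shows that
$Z_w-Y_w$ is a signed sum of $15$ functions $Z_{w'}$, where $w'$ is obtained from
$w$ by zeroing a nonempty subset of $J$. If $w$ is admissible with entries at most
$H+4$, then each $w'$ lies in $\cA_{r-1}(H+4)$.

List the entries of $u_J$ as $2,v_1,v_2,v_3$, with $|v_1|,|v_2|\le2$. Let $-\nu$ be
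the sum of the negative ones, so that $0\le\nu\le2$. Then
$\sigma\Pi(u_J)=\Delta\,g(z)$, where
\[
 g(z)=\pm z^{2-\nu}\cdot\frac{z^{|v_1|}-1}{z-1}\cdot\frac{z^{|v_2|}-1}{z-1}
 \cdot(z^{|v_3|}-1).
\]
This polynomial has degree at most $H+4$, and its coefficients $g_a$ are integers
with $\sum_a|g_a|\le8$. Since $g(1)=0$, we have $g=\sum_{a\ge1}g_a(z^a-1)$. By
\eqref{eq:flip}, $\sigma\Pi(u_J)$ is thus a sum of at most $8$ terms
$\Pi(-1,-1,2,a)$ or $\Pi(1,1,-2,a)$ with $1\le a\le H+4$, all with a plus sign.

Placing these tuples on $J$ gives $\sigma Y_u=\sum_iY_{w_i}$ for at most $8$
admissible vectors $w_i$. Hence
\[
 \sigma Z_u=\sum_iZ_{w_i}+\sigma(Z_u-Y_u)-\sum_i(Z_{w_i}-Y_{w_i}).
\]
The differences contribute at most $9\cdot15=135$ terms.
\end{proof}

\begin{lemma}\label{l:hide}
For $1\le s\le d$ there is a multiset $\cN$ of at most $2^{18s}d^3$ vectors in
$\Z^d$, and for each $s$-element set $U\subseteq[d]$ a multiset $\cN_U$ of the same
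size, such that all entries are at least $-2$ and
\begin{equation}\label{eq:hide}
 \sum_{u\in\cN_U}Z_u(x)-\sum_{u\in\cN}Z_u(x)=\prod_{j\in U}(1-z^{2x_j})
 \qquad\text{for all }x\in\{0,1\}^d.
\end{equation}
\end{lemma}

\begin{proof}
The right side is a sum of $2^s$ terms $\pm Z_u$, with $u$ supported in $U$. After
reordering the coordinates of $U$, each such $u$ lies in $\cA_r(2)$ for some
$r\le s$. Apply Lemma~\ref{l:step} to it, then to the resulting terms of the second
kind, and so on, for $r$ rounds. In total we obtain at most $2^s143^s=286^s$ terms.
All their entries lie in $[-2,4s+2]$, and every term with a minus sign belongs to
$\cA_0(4s+2)$.

Let $\cN$ contain $286^s$ copies of each vector in $\{-2,\ldots,4s+2\}^d$ that has
at most three nonzero entries. Since $4s+5\le9^s$, we have
$|\cN|\le286^s(d(4s+5))^3\le2^{18s}d^3$. Form $\cN_U$ from $\cN$ by inserting the
terms with a plus sign and deleting those with a minus sign. This gives
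\eqref{eq:hide}, and the case $x=0$ shows that $|\cN_U|=|\cN|$.
\end{proof}

\subsection{The Proof of Theorem~\ref{th:lower}}

Columns consisting of ones have no effect, so we may assume that
$\log^3n\le d\le n^{1/8}$. Apply Lemma~\ref{l:hide} with
$s=\lfloor(\log n)/200\rfloor$. Then $|\cN|\le n^{0.465}$. Turn each $u\in\cN$ into
the row $(2^{-u_j-3})_{j\in[d]}$, repeat every row $\lfloor n/|\cN|\rfloor$ times,
and pad with zero rows. This gives an $n\times d$ matrix, whose powers we denote by
$P_x$. In the same way $\cN_U$ gives a matrix with powers $P^U_x$. All entries are
at most $1/2$. Identifying $x$ with a set, we have three properties.
\begin{enumerate}
\item[(i)] If $U\not\subseteq x$, then $P_x=P_x^U$. Indeed, by \eqref{eq:hide} the
two multisets of exponents $\langle u,x\rangle$ coincide.
\item[(ii)] If $|x|>\sqrt d$, then a sample from $P_x$ or from $P^U_x$ is nonzero
with probability at most $n2^{-\sqrt d}$.
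\item[(iii)] If $x=U$, then $\dtv(P_x,P^U_x)>1/2$. To see this, put $z=1/2$ in
\eqref{eq:hide}. The means differ by
$\lfloor n/|\cN|\rfloor\,8^{-s}(3/4)^s\ge n^{0.515}/2$. Both variances are at most
$n/4$, so the claim follows from Chebyshev's inequality for large $n$.
\end{enumerate}

Take an algorithm that makes at most $N$ queries, and choose $U$ uniformly at
random. Run the algorithm on both matrices with the same internal randomness. In
both runs, generate the $i$th answer from the same uniform variable by inverting
the distribution function. The reference run is independent of $U$.

The two runs coincide unless some query of the reference run would be answered
differently by the other matrix. A query with $|x|\le\sqrt d$ contains $U$ with
probability at most $(|x|/d)^s\le d^{-s/2}$. By (i) and (ii), the runs differ with
probability at most
\[
 N\bigl(d^{-s/2}+2n2^{-\sqrt d}\bigr)\le2Nd^{-s/2},
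\]
where we used that $s\le\log n\le d^{1/3}$ and that $d$ is large. Both runs succeed
with probability at least $1/3$, and by (iii) they then have different outputs.
Therefore $N\ge d^{s/2}/6$. \qed

\begin{remark}\label{rem:adaptive}
Without adaptivity, even arbitrary powers do not give a polynomial bound. This
follows from the usual parity example. Let $s=\lfloor\log n\rfloor+1\le d$ and
$|U|=s$. Take as rows the $0/1$ vectors supported in $U$ of even weight, or those
of odd weight, and pad with zero rows. The powers of these two matrices are point
masses, and they differ exactly when $k$ has support $U$. A non-adaptive algorithm
with $\eps<1/2$ and $\delta\le1/3$ must query each such support with probability at
least $1/3$. It therefore needs $\binom ds/3$ queries.
\end{remark}

\section{Upper Bound for Learning Power Sums}\label{s:sums}

\subsection{Preliminaries}\label{s:setting}

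We work in an abstract setting, since the procedure will be used in several ways.
Let $\cH$ be a finite-dimensional real Hilbert space, let $\phi_0\in\cH$ satisfy
$\|\phi_0\|^2\le n$, and let $M_1,\ldots,M_T$ be linear maps on $\cH$ of norm at
most $1$. For $x\in\{0,1\}^T$ put
\[
 \phi(x)=M_T^{x_T}\cdots M_1^{x_1}\phi_0 .
\]
Fix $\theta\in(0,1]$. We assume that some subspace of dimension at most $D$ is
within distance $\theta/4$ of every $\phi(x)$. Set
\[
 h=8D,\qquad \gamma=\frac{\theta^2}{100h^2},\qquad \zeta=h\gamma .
\]
The algorithm knows only $n$, $T$, $D$ and $\theta$. It has a \emph{Gram oracle},
which returns $\langle\phi(x),\phi(y)\rangle$ with error at most $\gamma$. Each
unordered pair is asked at most once and the answer is reused. Note that an
$h\times h$ matrix of answers has error at most $\zeta$ in operator norm.

\paragraph{The main example.}
For a range $\{0,\ldots,K\}^d$, let $T=d\lceil\log(K+1)\rceil$, and let
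$x(k)\in\{0,1\}^T$ list the binary digits of $k$. If position $t$ holds the digit
of weight $2^a$ in $k_j$, put $\xi^{(i)}_t=p_{ij}^{2^a}$. Let $\cH=\R^n$, let
$\phi_0$ be the all-ones vector, and let $M_t$ be diagonal with entries
$\xi_t^{(1)},\ldots,\xi_t^{(n)}$. Then $\phi(x(k))=(p_i^k)_{i\in[n]}$, we may take
$D=n$, and
\begin{equation}\label{eq:gram}
 \langle\phi(x(k)),\phi(x(k'))\rangle=\mu(k+k').
\end{equation}
Every string encodes a vector with coordinates below $2K$. So the Gram oracle needs
only the values of $\mu$ on $\{0,\ldots,4K\}^d$.

\subsection{Discussion}

We keep a small table of strings and try to express $\phi(x)$ through them, one bit
of $x$ at a time. After each bit we project on a fixed convex set. The distance
moved by the projection depends only on inner products already in the table. So we
can certify an approximation of $\phi(x)$ \emph{without any query that involves
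$x$}. This is where repetition enters: by \eqref{eq:gram}, a squared length is a
combination of means of sums $k+k'$. When certification fails, some prefix of $x$
improves the table, and this can happen only a few times.

Formally, the \emph{table} has an array $B_t=(b_{t,1},\ldots,b_{t,h})$ of strings
supported on $[t]$, for each $t=0,\ldots,T$. Initially all strings are zero. Put
\[
 V_ta=\sum_{i=1}^ha_i\,\phi(b_{t,i}),\qquad
 C_t=\{V_ta:\|a\|_2\le1\},\qquad
 \Phi_t=\ln\det\bigl(I+\theta^{-2}V_t^*V_t\bigr).
\]
For each $t\ge1$, the table also stores the oracle's answers for all pairs of
strings in $\{0\}\cup B_t\cup B_{t-1}\cup(B_{t-1}+e_t)$. We have
$M_t\phi(b)=\phi(b+e_t)$ for $b\in B_{t-1}$. Hence the procedure \textsc{Check} of
Algorithm~\ref{alg:table} uses only stored answers. It represents $u_t$ and $w_t$
by their coefficients.

\begin{algorithm}[ht]
\caption{Checking a String and Updating the Table}\label{alg:table}
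\begin{algorithmic}[1]
\Procedure{Check}{$x$}
\State $u_0\gets\phi_0=V_0e_1$.
\For{$t=1,\ldots,T$}
\State $w_t\gets M_t^{x_t}u_{t-1}$.
\State Let $f_t(a)$ be the table's estimate of $\|w_t-V_ta\|^2$, plus
$\zeta\|a\|_2^2$.
\State Find $a_t$ that minimises $f_t$ over the unit ball within $\zeta$, and set
$u_t\gets V_ta_t$.
\State \textbf{if} $f_t(a_t)>5T^2\theta^2$ \textbf{then} reject.
\EndFor
\State Accept, and return the table's estimate of $\langle u_T,\phi_0\rangle$.
\EndProcedure
\Procedure{Update}{$x$}
\State For all $t\in[T]$ and $i\in[h]$, use the oracle to estimate the gain in
$\Phi_t$ from replacing $b_{t,i}$ by $x_{\le t}$.
\State Make the one replacement of largest estimated gain, and complete the stored
answers.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The quadratic $f_t$ is convex, and on the unit ball it is within $5\zeta$ of
$\|w_t-V_ta\|^2$. We fix a deterministic method for minimising it. Then
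\textsc{Check} is deterministic and runs in time $\poly(T,h,\log(n/\theta))$.

\begin{lemma}\label{l:check}
\begin{enumerate}
\item[(a)] If \textsc{Check} accepts $x$, then $\|w_t-u_t\|\le3T\theta$ for all
$t$, and the returned value is within $4T^2\theta\sqrt n$ of
$\langle\phi(x),\phi_0\rangle$.
\item[(b)] If \textsc{Check} rejects $x$, then
$\dist(\phi(x_{\le t}),C_t)>\theta$ for some $t\in[T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_t=\|u_t-\phi(x_{\le t})\|$, so that $E_0=0$. Since $\|M_t\|\le1$, we have
$\|w_t-\phi(x_{\le t})\|\le E_{t-1}$.

(a) Acceptance gives $\|w_t-u_t\|^2\le5T^2\theta^2+5\zeta\le9T^2\theta^2$. Thus
$E_t\le E_{t-1}+3T\theta$ and $E_T\le3T^2\theta$. The returned value has error at
most $E_T\sqrt n+\gamma\sqrt h\le4T^2\theta\sqrt n$.

(b) Suppose that all the distances are at most $\theta$. Let $\pi_t$ be the
nearest-point projection on $C_t$. The choice of $a_t$ gives
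$\|w_t-u_t\|^2\le\dist(w_t,C_t)^2+11\zeta$. Since $C_t$ is convex and contains
$u_t$,
\[
 \|u_t-\pi_tw_t\|^2\le\|w_t-u_t\|^2-\|w_t-\pi_tw_t\|^2\le11\zeta\le\theta^2 .
\]
The map $\pi_t$ does not increase distances, so
\[
 E_t\le\|u_t-\pi_tw_t\|+\|\pi_tw_t-\pi_t\phi(x_{\le t})\|
       +\|\pi_t\phi(x_{\le t})-\phi(x_{\le t})\|\le E_{t-1}+2\theta .
\]
It follows that $\dist(w_t,C_t)\le E_{t-1}+\theta\le2T\theta$. Hence
$f_t(a_t)\le4T^2\theta^2+6\zeta\le5T^2\theta^2$ at every step, and $x$ is accepted.
\end{proof}

\begin{lemma}\label{l:count}
Consider any sequence of calls to \textsc{Check}, in which \textsc{Update} is
called on each rejected string and at no other time. There are at most
$20TD\ln(1+n/\theta^2)$ rejections and $O(T^2D^2\ln(1+n/\theta^2))$ oracle calls.
\end{lemma}

\begin{proof}
Let $x$ be rejected, take $t$ from Lemma~\ref{l:check}(b), and put
$v=\phi(x_{\le t})$. Let $W=\theta^2I+V_tV_t^*$, so that
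$\Phi_t=\ln\det(W/\theta^2)$. For $y=W^{-1}v$ we have
\[
 v=\theta^2y+V_t(V_t^*y),\qquad
 \langle v,W^{-1}v\rangle=\theta^2\|y\|^2+\|V_t^*y\|^2 .
\]
If the last quantity were at most $1$, then $v$ would be within $\theta$ of $C_t$.
So it exceeds $1$, and $W'=W+vv^*$ satisfies $\det W'>2\det W$.

Let $v_1,\ldots,v_{h+1}$ be the columns of $V_t$ together with $v$. Let
$\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_iv_iv_i^*$. Our
subspace assumption gives $\sum_{j>D}\lambda_j\le(h+1)\theta^2/16$. Therefore
\[
 \sum_{i=1}^{h+1}\langle v_i,(W')^{-1}v_i\rangle
 =\sum_j\frac{\lambda_j}{\lambda_j+\theta^2}
 \le D+\frac{h+1}{16}\le\frac{3}{16}(h+1).
\]
Some term on the left is at most $3/16$. Deleting that vector multiplies
$\det W'$ by at least $13/16$. The result exceeds $\frac{13}{8}\det W$, so the
deleted vector is not $v$. Thus some replacement increases $\Phi_t$ by
$\ln(13/8)>0.48$ or more.

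The eigenvalues of $I+\theta^{-2}V_t^*V_t$ are at least $1$, and the oracle's
errors move each by at most $1/(100h)$. So every potential is estimated within
$0.02$, and the chosen replacement has true gain at least $0.4$. On the other hand,
Hadamard's inequality gives $0\le\sum_{t\ge1}\Phi_t\le Th\ln(1+n/\theta^2)$. This
bounds the number of rejections. Each update makes $O(Th)$ oracle calls.
\end{proof}

To \emph{train} the table on a set of strings, we check them in turn, update after
each rejection, and repeat until a full pass has no rejection. By
Lemma~\ref{l:count}, the bound on the oracle calls does not depend on the size of
the set.

We now return to the main example. The next lemma says that a table of moderate
accuracy already yields linear relations of much higher accuracy. Let
$\xi=(\xi_1,\ldots,\xi_T)$ be variables. The vector $\phi(x)$ lists the values of
the monomial $\xi^x$ at the $n$ points $\xi^{(1)},\ldots,\xi^{(n)}$. Let $\cM$
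consist of $1$ and of the monomials $\xi^b$ with $b\in B_t\cup(B_{t-1}+e_t)$ for
some $t\in[T]$. Then $|\cM|\le16nT+1$.

\begin{lemma}\label{l:lift}
In the main example, suppose that \textsc{Check} accepts $x_{>t}$ for every
$t=0,\ldots,T$. For each fixed $q\ge1$ one can compute from the table, in
polynomial time, a linear combination $U_q^x$ of products of $q$ members of $\cM$
such that
\[
 |\xi^x-U_q^x(\xi)|\le(3T^2\theta)^q
 \qquad\text{at each of the points }\xi^{(1)},\ldots,\xi^{(n)}.
\]
The coefficients of $U_2^x$ have $\ell_1$ norm at most $3Th$.
\end{lemma}

\begin{proof}
The run of \textsc{Check} on $x$ defines the polynomials
\[
 u_0^x=1,\qquad u_t^x=\sum_i(a_t)_i\,\xi^{b_{t,i}},\qquad
 \rho_t^x=\xi_t^{x_t}u_{t-1}^x-u_t^x ,
\]
all in the span of $\cM$. The values of $\rho_t^x$ at the $n$ points form the
vector $w_t-u_t$. By Lemma~\ref{l:check}(a), each has absolute value at most
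$3T\theta$. Telescoping gives the polynomial identity
\[
 \xi^x=u_T^x+\sum_{t=1}^T\rho_t^x\,\xi^{x_{>t}} .
\]
The same statements hold for every suffix of $x$, and a suffix of a suffix is again
a suffix. For all these strings define
\[
 U_0^x=0,\qquad U_{q+1}^x=u_T^x+\sum_{t=1}^T\rho_t^x\,U_q^{x_{>t}} .
\]
These polynomials have the required form because $1\in\cM$. Moreover,
\[
 \xi^x-U^x_{q+1}=\sum_{t=1}^T\rho_t^x\,\bigl(\xi^{x_{>t}}-U_q^{x_{>t}}\bigr).
\]
The error at the $n$ points is at most $1$ for $q=0$, and each step multiplies the
bound by $3T^2\theta$. Finally, the coefficients of each $u_t^x$ have $\ell_1$ norm
at most $\sqrt h$. So those of $U_2^x$ have norm at most $\sqrt h+2Th\le3Th$.
\end{proof}

\subsection{The Proof of Theorem~\ref{th:newton}}

Use the main example with $K=m$ and $\theta=\sqrt\alpha/(6T^2\sqrt n)$. Then
$\gamma=c\alpha/(n^3T^4)$ for an absolute constant $c$. Train the table on all
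strings $x(k)_{>t}$ with $k\in\{0,\ldots,m\}^d$ and $0\le t\le T$.

Next, for each product of two members of $\cM$, ask for its sum over the $n$
points. Each such sum is a value of the Gram oracle, and there are $O(n^2T^2)$ of
them. From these answers we estimate $\sum_iU_2^{x(k)}(\xi^{(i)})$. By
Lemma~\ref{l:lift}, the estimate differs from $\mu(k)$ by at most
$n(3T^2\theta)^2+3Th\gamma\le\alpha$. Lemma~\ref{l:count} bounds the number of
calls made in training. \qed

\section{Upper Bound for Learning All Powers}

\subsection{Preliminaries}

We need two lemmas about a single PBD. Their proofs are in
Appendix~\ref{s:app}. The first one lets us simulate Gram oracles.

\begin{lemma}\label{l:sample}
Let $l\ge1$ and $\gamma,\delta\in(0,1)$. The power sum $s_l$ of a PBD of order $n$
can be estimated within $\gamma$, with probability at least $1-\delta$, from
$O((4n)^{2l}\gamma^{-2}\log(2l/\delta))$ samples.
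\end{lemma}

In every simulation we use fresh samples for each call, and we stop if the bounds of
Lemma~\ref{l:count} are exceeded. We divide the failure probability by the bound on
the number of calls. By the union bound we may then assume that all answers are
accurate.

The second lemma says that, once the first few power sums are known roughly, the
probabilities are very close to known low-degree polynomials in these power sums.

\begin{lemma}\label{l:law}
There is an absolute integer constant $A\ge1$ with the following property. For every
$n\ge1$ and $\beta\in(0,1/2]$ there is an integer $L\le\min\{n,A\ln(1/\beta)\}$ such
that, for each fixed $q\ge1$, one can compute from $\hat s\in\R^L$ real polynomials
$F_0,\ldots,F_n$ in $L$ variables, of degree less than $q$, in time
$\poly(n,\log(1/\beta))$. If a PBD $P$ of order $n$ has power sums
$s=(s_1,\ldots,s_L)$, and
\[
 \|\hat s-s\|_\infty\le\eta\le1/4,\qquad \|\tilde s-s\|_\infty\le\eta'\le\eta,
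\]
then
\[
 \sum_{y=0}^n|F_y(\tilde s)-P(y)|\le\beta+\beta^{-A}(\eta^q+\eta').
\]
\end{lemma}

For $q=1$ the $F_y$ are constants. Taking $\beta=\eps/2$, $\tilde s=s$ and
$\eta'=0$ gives the following special case.

\begin{fact}\label{f:law}
There is $L\le\min\{n,A\ln(2/\eps)\}$ such that estimates of $s_1,\ldots,s_L$
within $(\eps/2)^{A+1}$ yield, in time $\poly(n,\log(1/\eps))$, a distribution
within total variation distance $\eps$ of the PBD.
\end{fact}

\begin{fact}[Barycentric spanners, \cite{AK}]\label{f:spanner}
Every finite set $S\subseteq\R^N$ has a linearly independent subset such that each
vector of $S$ is a combination of its members with coefficients in $[-2,2]$. Such a
subset can be found in time $\poly(N,|S|)$.
\end{fact}

\subsection{Discussion}

Lemma~\ref{l:check} and Fact~\ref{f:law} already give a polynomial bound, but with a
large power of $1/\eps$. To reach $1/\eps^2$ we work in two stages.

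The first stage trains a table to accuracy about $\eps^{1/4}$, which is cheap.
Lemmas~\ref{l:lift} and~\ref{l:law} then express every probability $P_k(y)$, with
error far below $\eps$, as a \emph{known} linear function of one unknown vector
$\Psi$. The dimension of $\Psi$ is polynomial and does not depend on $\eps$.

The second stage never estimates $\Psi$. It selects a spanner of these linear
functions and estimates the corresponding probabilities by their empirical
frequencies. Algorithm~\ref{alg:main} summarises the two stages. Its parameters are
defined in the proof.

\begin{algorithm}[ht]
\caption{Learning All Powers}\label{alg:main}
\textbf{Input}: $n,d,m,\eps,\delta$ and sample access to the powers.\\
\textbf{Output}: A description of $Q_k$ for all $k\in\{0,\ldots,m\}^d$.
\begin{algorithmic}[1]
\State Train a table on the strings $x(lk)_{>t}$, for $k\in\{0,\ldots,m\}^d$,
$l\in[L]$ and $0\le t\le T$.
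\State From the table, compute the vectors $c_{k,y}$ of \eqref{eq:linear}.
\State Find a barycentric spanner $(c_{k_i,y_i})_i$ of these vectors.
\State For each $i$, sample from $P_{k_i}$ and record the frequency $\hat\pi_i$ of
the value $y_i$.
\State \Return the table, the spanner and the frequencies.
\end{algorithmic}
\end{algorithm}

\subsection{The Proof of Theorem~\ref{th:main}}

Use the main example with $K=nm$, so that $T=d\lceil\log(nm+1)\rceil$. Define, in
this order,
\[
 q=4(A+2),\quad N=(16nT+2)^{q^2},\quad \beta=\frac{\eps}{128\,nN},\quad
 \eta=\beta^{1/4},\quad \theta=\frac{\eta}{4nT^2}.
\]
Here $q$ is an absolute constant, $N$ is polynomial in $nT$, and $\eta\le1/4$. Let
$L\le n$ be given by Lemma~\ref{l:law} for $\beta$. Then $lk\in\{0,\ldots,K\}^d$
whenever $l\le L$ and $k\in\{0,\ldots,m\}^d$.

\paragraph{The cost of training.}
By Lemma~\ref{l:count}, Step~1 makes $\poly(n,T)\log(1/\beta)$ oracle calls. Each
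asks for the mean of a power in $\{0,\ldots,4nm\}^d$ within
$\gamma=\beta^{1/2}/\poly(n,T)$. By Lemma~\ref{l:sample} with $l=1$, all answers are
accurate with probability at least $1-\delta/2$ after
\[
 \poly(n,T)\,\beta^{-1}\log^2(1/\beta)\log(1/\delta)
 \le\poly(n,T)\,\eps^{-2}\log(1/\delta)
\]
samples. We assume from now on that they are accurate, and we fix the trained
table.

\paragraph{A linear description of all probabilities.}
For each product $w$ of $q$ members of $\cM$, let $\Theta_w=\sum_iw(\xi^{(i)})$.
There are at most $(16nT+1)^q$ of these unknown numbers. Let $\Psi$ be the vector of
all monomials of degree less than $q$ in them. Its dimension is at most $N$.

Fix $k$ in the range, and let $s_l=\mu(lk)$ for $l\in[L]$. These are the power sums
of $P_k$. Let $\hat s_l$ be the value that \textsc{Check} returns on $x(lk)$, and
put
\[
 \tilde s_l=\sum_{i=1}^nU_q^{x(lk)}(\xi^{(i)}).
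\]
Lemmas~\ref{l:check} and~\ref{l:lift} give
\[
 |\hat s_l-s_l|\le4T^2\theta\sqrt n\le\eta,\qquad
 |\tilde s_l-s_l|\le n(3T^2\theta)^q\le\eta^q=\beta^{A+2}.
\]
The algorithm knows $\hat s$, and hence the polynomials $F_y$ of Lemma~\ref{l:law}.
It does not know $\tilde s_l$, but it knows the coefficients of $\tilde s_l$ as a
linear form in the $\Theta_w$. Substituting these forms into $F_y$ gives a known
vector $c_{k,y}$ with $F_y(\tilde s)=\langle c_{k,y},\Psi\rangle$. By
Lemma~\ref{l:law} with $\eta'=\eta^q$,
\begin{equation}\label{eq:linear}
 |P_k(y)-\langle c_{k,y},\Psi\rangle|\le\beta+2\beta^2\le2\beta
 \qquad\text{for all }k\in\{0,\ldots,m\}^d,\ 0\le y\le n .
\end{equation}

\paragraph{The final estimate.}
The spanner in Step~3 has at most $N$ members. By Hoeffding's inequality,
$O(N\beta^{-2}\log(N/\delta))$ samples ensure that
$|\hat\pi_i-P_{k_i}(y_i)|\le\beta$ for all $i$, with probability at least
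$1-\delta/2$. This number is again $\poly(n,T)\,\eps^{-2}\log(1/\delta)$.

Given $k$ and $y$, write $c_{k,y}=\sum_i\lambda_ic_{k_i,y_i}$. By
Fact~\ref{f:spanner} the coefficients are unique and satisfy $|\lambda_i|\le2$.
Applying \eqref{eq:linear} to $(k,y)$ and to each $(k_i,y_i)$, we obtain
\[
 \Bigl|P_k(y)-\sum_i\lambda_i\hat\pi_i\Bigr|\le2\beta+2N\cdot3\beta\le8N\beta .
\]
Summed over $y$, the error is at most $8N(n+1)\beta<\eps$. We let $Q_k$ be the
normalised positive part of these estimates.

Since $T=O(d\log(2nm))$, the number of samples is as claimed. Training makes
polynomially many passes over at most $n(T+1)(m+1)^d$ strings, and the spanner is
chosen among $(n+1)(m+1)^d$ vectors. This gives the running time. The output has
$\poly(n,T)$ numbers. To compute one $Q_k$, we run \textsc{Check} on $L(T+1)$
strings, expand polynomials of constant degree, and solve linear systems of size at
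most $N$. \qed

\subsection{The Proof of Theorem~\ref{th:online}}

Take $L$ from Fact~\ref{f:law}. Maintain one table for the main example, with
$K=nm$ and $\theta=(\eps/2)^{A+1}/(4T^2\sqrt n)$. On request $k$, for each
$l\in[L]$, alternate \textsc{Check} and \textsc{Update} on $x(lk)$ until the string
is accepted. By Lemma~\ref{l:check}, the returned values are within
$(\eps/2)^{A+1}$ of the power sums of $P_k$. Fact~\ref{f:law} then gives $Q_k$.

Lemma~\ref{l:count} bounds the updates and oracle calls over the whole sequence of
requests by a polynomial. Each call needs polynomially many samples by
Lemma~\ref{l:sample} with $l=1$. \qed

\section{Upper Bounds for Learning with Few Repetitions}

\subsection{Preliminaries}

Without repetition we cannot evaluate \eqref{eq:gram}. We use instead a larger
Hilbert space, in which inner products correspond to unions. The following standard
estimate controls its effective dimension.

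\begin{fact}\label{f:and}
Let $X_1,\ldots,X_d$ be independent Bernoulli variables and let $S\subseteq[d]$. For
every integer $r\ge0$, some multilinear polynomial $g$ of degree at most $r$
satisfies $\Exp\bigl(\prod_{j\in S}X_j-g(X)\bigr)^2\le2^{-r}$.
\end{fact}

\begin{proof}
Let $a_j=\Exp X_j$, and expand $\prod_{j\in S}(a_j+(X_j-a_j))$. The terms are
orthogonal, and the term indexed by $J\subseteq S$ has squared norm
$\omega_J=\prod_{j\in J}a_j(1-a_j)\prod_{j\in S\setminus J}a_j^2$. We have
$\sum_J2^{|J|}\omega_J=\prod_{j\in S}(2a_j-a_j^2)\le1$. So the terms with $|J|>r$
have total squared norm at most $2^{-r}$.
\end{proof}

\subsection{The Proof of Theorem~\ref{th:few}}

Take $L=O(\log(1/\eps))$ from Fact~\ref{f:law}, and put $T=d$ and
$\theta=(\eps/2)^{A+1}/(4d^2\sqrt n)$. For each $l\in[L]$ we give an instance of
Section~\ref{s:setting} in which $\langle\phi(x),\phi_0\rangle=\mu(lx)$, and we
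train its table on $\{0,1\}^d$. Lemma~\ref{l:check} and Fact~\ref{f:law} then give
all the $Q_x$.

In each instance, a value of the Gram oracle is the $l$th power sum of a PBD that we
may query. By Lemmas~\ref{l:count} and~\ref{l:sample}, the total number of samples
is
\[
 (4n)^{2L}\,\poly(n,d,D,1/\eps)\log(1/\delta).
\]
It remains to describe the instances and to bound $D$.

(a) Let $\cH=\R^n$, let $\phi_0$ be the all-ones vector, and let $M_j$ be diagonal
with entries $p_{1j}^l,\ldots,p_{nj}^l$. Then $\langle\phi(x),\phi(y)\rangle$ is the
$l$th power sum of $P_{x+y}$, where $x+y\in\{0,1,2\}^d$. We may take $D=n$.

(b) Let $\cH$ be the space of functions on $[n]\times\{0,1\}^d$, modulo null
functions, with inner product
\[
 \langle f,g\rangle=\sum_{i=1}^n\Exp\bigl[f(i,X^{(i)})\,g(i,X^{(i)})\bigr].
\]
Here the coordinates $X^{(i)}_j$ are independent Bernoulli variables with means
$p_{ij}^l$. Let $\phi_0=1$, and let $M_j$ be multiplication by the $j$th Boolean
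coordinate. Then $\langle\phi(x),\phi(y)\rangle$ is the $l$th power sum of
$P_{x\vee y}$, where $x\vee y\in\{0,1\}^d$ is the coordinatewise maximum.

Let $r=\lceil\log(16n/\theta^2)\rceil$, and consider the functions that are
multilinear of degree at most $r$ for each $i$. By Fact~\ref{f:and}, every $\phi(x)$
is within $\sqrt{n2^{-r}}\le\theta/4$ of this subspace. We may therefore take
$D=n(d+1)^r=d^{O(\log(nd/\eps))}$. \qed

\appendix

\section{Appendix -- Power Sums of a Single PBD}\label{s:app}

\subsection{The Proof of Lemma~\ref{l:sample}}

Let $X$ have the given law. The $j$th elementary symmetric polynomial of its
parameters equals $\Exp\binom Xj$. Put $E_j=n^{-j}\,\Exp\binom Xj$ and
$S_j=n^{-j}s_j$, both in $[0,1]$. Newton's identities read
\[
 S_j=\sum_{i=1}^{j-1}(-1)^{i-1}E_iS_{j-i}+(-1)^{j-1}jE_j .
\]
Let $\tau=\gamma/(4n)^l$. By Hoeffding's inequality, with probability at least
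$1-\delta$, the stated number of samples gives empirical means $\hat E_j\in[0,1]$
with $|\hat E_j-E_j|\le\tau$ for all $j\le l$. Define $\hat S_j$ by the same
recurrence, and let $\delta_j=|\hat S_j-S_j|$. Then
$\delta_j\le\sum_{i<j}\delta_i+2j\tau$, and induction gives $\delta_j\le4^j\tau$.
Hence $|n^l\hat S_l-s_l|\le\gamma$. \qed

\subsection{The Proof of Lemma~\ref{l:law}}

Let $X\sim P$, let $G(w)=\Exp(1+w)^X$, and put $\kappa=\eta^q+\eta'$. Let $\ell\ge6$
be the least integer with $8e^{-\ell}\sqrt{\ell/\beta}\le\beta/2$. Then
$\ell=O(\ln(1/\beta))$. With the absolute constant $A_0$ of \eqref{eq:growth} below,
set
\[
 L_0=\lceil(A_0+1)\ell/\ln2\rceil,\qquad L=\min\{n,L_0\}.
\]

For $a\in\R^L$, write $\Lambda_a(w)=\sum_{l=1}^L(-1)^{l-1}a_lw^l/l$. Expanding the
logarithm of each factor of $G$ shows that $G(w)\equiv\exp\Lambda_s(w)$ modulo
$w^{L+1}$. Let $\exp_q(u)=\sum_{j<q}u^j/j!$, and define
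\[
 \tilde G(w)=\exp(\Lambda_{\hat s}(w))\,\exp_q(\Lambda_{\tilde s-\hat s}(w)),\qquad
 J(w)=\exp(-\Lambda_{s-\hat s}(w))\,\exp_q(\Lambda_{\tilde s-\hat s}(w)).
\]
Each Taylor coefficient of $\tilde G$ is a polynomial in $\tilde s$ of degree less
than $q$, computable from $\hat s$. Also $\tilde G\equiv GJ$ modulo $w^{L+1}$.

For $|w|\le1/2$ we have $|\Lambda_{s-\hat s}(w)|\le\eta$ and
$|\Lambda_{\tilde s-s}(w)|\le\eta'$. Replacing $\tilde s$ by $s$, and then $\exp_q$
by $\exp$, gives
\begin{equation}\label{eq:J}
 |J(w)-1|\le e^{\eta}\bigl(e^{2\eta}\eta'+e^{\eta}\eta^q\bigr)\le3\kappa
 \qquad(|w|\le1/2).
\end{equation}

\paragraph{Case 1: $n\le L_0$.}
Here $L=n$. Truncate $\tilde G$ at degree $n$, substitute $w=z-1$, and let $F_y$ be
the coefficient of $z^y$. The same operations applied to $G$ give $P(y)$.

By \eqref{eq:J} and Cauchy's estimate, the coefficient of $w^j$ in $G(J-1)$ is at
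most $3\kappa(3/2)^n2^j$ in absolute value. The coefficients of $(z-1)^j$ have
$\ell_1$ norm $2^j$. So the total error is at most $4\kappa6^n$. Since
$n\le L_0=O(\ln(1/\beta))$, this is at most $\beta^{-A}\kappa$ when $A$ is large
enough.

\paragraph{Case 2: $n>L_0$.}
Here $L=L_0\ge2$. Let $\sigma^2=s_1-s_2$ be the variance of $X$, and put
\[
 a=\hat s_1,\qquad v=\hat s_1-\hat s_2+2,\qquad
 \omega=\pi\min\{1,\sqrt{\ell/v}\}.
\]
Then $|a-\Exp X|\le1/4$ and $\sigma^2+1\le v\le\sigma^2+3$. Define
\[
 M(z)=\Exp e^{z(X-a)}=e^{-az}G(e^z-1).
\]
A centred Bernoulli variable $Y$ satisfies
$\Exp e^{tY}\le1+\frac12t^2e^{|t|}\,\Exp Y^2$ for real $t$. For $|t|\le2\omega$ we
have $|t|\le2\pi$ and $\sigma^2t^2\le4\pi^2\ell$. Multiplying over the trials gives
an absolute constant $A_0$ such that
\begin{equation}\label{eq:growth}
 |M(z)|\le e^{A_0\ell}\qquad(|z|\le2\omega).
\end{equation}

Let $\tilde M$ be the Taylor polynomial of degree $L$ of $e^{-az}\tilde G(e^z-1)$.
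It is also the Taylor polynomial of degree $L$ of $M(z)J(e^z-1)$. We compare it with
$M$ on the disc $|z|\le\omega$.

By \eqref{eq:growth}, truncating $M$ at degree $L$ changes it on this disc by at most
$e^{A_0\ell}2^{-L}\le e^{-\ell}$. On the circle $|z|=\omega/8$ we have
$|e^z-1|\le e^{\pi/8}-1<1/2$. So \eqref{eq:J} bounds $M(z)(J(e^z-1)-1)$ on that
circle by $3\kappa e^{A_0\ell}$. By Cauchy's estimate, its Taylor polynomial of
degree $L$ is at most $4\kappa e^{A_0\ell}8^L$ in absolute value on the disc. Since
$e^{A_0\ell}\le2^L$, we conclude that
\begin{equation}\label{eq:E}
 |\tilde M(z)-M(z)|\le E:=e^{-\ell}+4\kappa\,16^L\qquad(|z|\le\omega).
\end{equation}

Let $I$ be the set of $y\in\{0,\ldots,n\}$ with $|y-a|\le\sqrt{2v/\beta}$. Define
\[
 F_y=\frac1{2\pi}\int_{-\omega}^{\omega}e^{-\mathrm it(y-a)}\tilde M(\mathrm it)\,dt
 \quad\text{for }y\in I,\qquad F_y=0\quad\text{otherwise.}
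\]
These are polynomials in $\tilde s$ of degree less than $q$. They are real by
conjugate symmetry, and their coefficients are elementary integrals. By Fourier
inversion, $P(y)$ is the same integral with $M$ in place of $\tilde M$ and $\pi$ in
place of $\omega$.

If $\omega<\pi$, then $v>\ell\ge6$, and so $\sigma^2\ge v/2$. For $|t|\le\pi$ we then
have
\[
 |M(\mathrm it)|\le\exp\bigl(-\sigma^2(1-\cos t)\bigr)\le\exp(-vt^2/\pi^2).
\]
Hence the range $\omega\le|t|\le\pi$ contributes at most
$v^{-1/2}\int_{\sqrt\ell}^\infty e^{-u^2}du\le e^{-\ell}/\sqrt v$. Together with
\eqref{eq:E}, this gives $|F_y(\tilde s)-P(y)|\le2E\sqrt{\ell/v}$ for all $y\in I$,
whether or not $\omega<\pi$.

Finally, $|I|\le4\sqrt{v/\beta}$. Since $\Exp(X-a)^2\le v$, Markov's inequality shows
that $P$ has mass at most $\beta/2$ outside $I$. Therefore
\[
 \sum_{y=0}^n|F_y(\tilde s)-P(y)|\le\frac\beta2+8E\sqrt{\ell/\beta}
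 \le\beta+32\cdot16^L\sqrt{\ell/\beta}\;\kappa .
\]
Both $L$ and $\ell$ are $O(\ln(1/\beta))$. So the last term is at most
$\beta^{-A}\kappa$ for a sufficiently large absolute constant $A$. \qed

\end{document}
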